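# Model Selection and the Additive Cost of Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation, under quadratic loss, of an $n$-dimensional normal mean with unit noise variance and at most $k$ nonzero entries. Penalties close to $2k\log(n/k)$ are known to attain the minimax risk up to a factor $1+o(1)$ over a wide range of unknown $k$. We determine the smallest possible remainder. For $1\le k\le n^\beta$ with $\beta<1/2$, a single estimator comes within
$$(1+o(1))\sqrt{\tfrac12\log(n/k)\,\log\log n}$$
of the exact minimax risk. This is the total over all coordinates. If also $k\ge\log^2 n$, no estimator can guarantee less, even when $k$ is known to within a factor of two.

Both statements hold for every $\beta<1$ within a class of selection rules that contains all model-size penalties, relative to the minimax risk of that class. There the bound is attained by penalized least squares with a new penalty. The minimax risk of this class exceeds the unrestricted one by $(2+o(1))k$. For $\log^2n\le k\le n^\beta$, the penalty $2k\log(n/k)$ loses at least a further $(1-o(1))k\log\log\log n$.

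**Keywords:** adaptation; empirical Bayes; lower bounds; minimax estimation; model selection; thresholding.

## 1 Introduction

Suppose that we observe
$$y_i=\theta_i+z_i,\qquad i=1,\dots,n,\tag{1}$$
with independent $N(0,1)$ errors, and that $\theta$ lies in the $l_0$ ball $\Theta_k=\{\theta:\|\theta\|_0\le k\}$. For $k=o(n)$ the minimax quadratic risk is $(2+o(1))k\log(n/k)$.

Several procedures reach this value without knowing $k$. Abramovich, Benjamini, Donoho and Johnstone (2006) proved this for false discovery rate (FDR) thresholding and conjectured it for the penalty $2k\log(n/k)$. Wu and Zhou (2013) proved the conjecture for $\log^\gamma n\le k\le n^\beta$, where $\gamma>4.5$ and $\beta<1$. Their theorem covers a whole window of penalties, as well as strong and weak $l_p$ balls. Jiang and Zhang (2013) reached all $1\le k=o(n)$ with smooth FDR thresholding.

These theorems leave a remainder $o(k\log(n/k))$, which may be as large as a power of $n$. Higher-order terms have been studied for known sparsity. See Johnstone (1994), Guo, Weng and Maleki (2022) and, for global-local priors, Han (2026). The second term of the minimax risk has order $k\{\log(n/k)\log\log(n/k)\}^{1/2}$, and hard thresholding attains it.

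We ask how small the remainder in the theorem of Wu and Zhou can be made. It has three sources.

1. *The choice of penalty.* In their range of $k$, the penalty $2k\log(n/k)$ loses at least $(1-o(1))k\log\log\log n$. This loss can be avoided.
2. *Selection itself.* Keeping or discarding each observation by a threshold costs $(2+o(1))k$, even when $k$ is known.
3. *Not knowing $k$.* This costs $(1+o(1))K_n(k)$, where
$$K_n(k)=\sqrt{\tfrac12\log(n/k)\,\log\log n}.\tag{2}$$

The third item is our main result. We prove it for $k\le n^\beta$, with $\beta<1$ among selection rules and $\beta<1/2$ among all estimators. The upper bound holds from $k=1$, and the lower bound from $k=\log^2n$. For example, when $k=n^{1/3}$ the minimax risk has order $n^{1/3}\log n$, and the cost of adaptation is asymptotic to $(\frac13\log n\log\log n)^{1/2}$.

Section 2 constructs the procedures and Section 3 states the results. Section 4 discusses the penalty $2k\log(n/k)$, the scope of the results and related work. Section 5 contains the proofs.

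## 2 Penalized Estimation Procedures

Write $y_{-i}$ for the data without $y_i$. We call $\hat\theta$ a *selection rule* if
$$\hat\theta_i=y_i\,1\{|y_i|>T_i(y_{-i})\}$$
almost surely, for some measurable $T_i$ with values in $[0,\infty]$. Let $\mathcal S$ be the class of selection rules and $\mathcal A$ the class of all estimators. The letter $\mathcal C$ stands for either class.

The minimizer of $\|y-\theta\|_2^2+\mathrm{Pen}(\|\theta\|_0)$ belongs to $\mathcal S$ for every penalty. Indeed, let $A_{ij}$ be the sum of the $j$ largest $y_l^2$ with $l\ne i$. Comparing the best models with and without coordinate $i$ gives
$$T_i^2=\Big(\min_{0\le j<n}[\mathrm{Pen}(j+1)-A_{ij}]-\min_{0\le j<n}[\mathrm{Pen}(j)-A_{ij}]\Big)_+ .\tag{3}$$
Hard FDR thresholding also belongs to $\mathcal S$.

Our penalty is calibrated on a scalar problem. Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and upper tail. Put
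$$r(\delta,\theta)=\mathbb E(\delta(\theta+z)-\theta)^2,\qquad G_\theta(u)=\mathbb P(|\theta+z|>u).$$
Let $\Pi_{\mu,v}$ be the prior with mass $v/(1+v)$ at zero and the rest split equally between $\pm\mu$. For each class define a rule and a value of $v$:
$$\begin{aligned}
\mathcal S:&\quad \delta_{t,\mu}(y)=y1\{|y|>t\},&& V(t,\mu)=e^{-\mu^2/2}\Big(\frac{2\mu}{t}\sinh\mu t-\cosh\mu t\Big),\\
\mathcal A:&\quad \delta_{t,\mu}(y)=\frac{\mu\sinh\mu y}{\cosh\mu y+e^{\mu t}/2},&& V(t,\mu)=\tfrac12e^{\mu t-\mu^2/2}.
\end{aligned}$$
In the range used below, $\delta_{t,\mu}$ is Bayes within its class for $\Pi_{\mu,V(t,\mu)}$.

For large $t$, Lemma 2 shows that exactly one $\mu=\mu(t)$ satisfies
$$\partial_\theta r(\delta_{t,\mu},\theta)\big|_{\theta=\mu}=0,\qquad \mu<t,\qquad 1\le t\phi(t-\mu)\le3.\tag{4}$$
Set $\delta_t=\delta_{t,\mu(t)}$, $v(t)=V(t,\mu(t))$ and
$$M(t)=n\,\frac{v(t)G_0(t)+G_{\mu(t)}(t)}{1+v(t)} .$$
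Thus $M(t)$ is the expected number of $|y_i|$ above $t$ under the prior attached to $t$. It is strictly decreasing for large $t$.

Let $d_0=1/2$, $d_1=2$ and $d_j=j+3/4$ for $j\ge2$. These are the smoothed counts of Braess and Sauer (2004). With $\bar n=\lfloor n/\log n\rfloor$ and $n$ large, define
$$\mathrm{Pen}(k)=\sum_{j=1}^ku_j^2,\qquad M(u_j)=d_{j-1}\ \ (j\le\bar n),\qquad u_j=u_{\bar n}\ \ (j>\bar n).\tag{5}$$
By Lemma 2, uniformly in $j\le\bar n$,
$$u_j^2=2\log\frac{n}{d_{j-1}}-\log\log\log\frac nj-\log\frac\pi2+o(1).$$
These increments lie in the window of Wu and Zhou. Our results use the exact definition (5), not this expansion.

For $\mathcal S$ put $\tilde\delta_t=\delta_t$. For $\mathcal A$ fix $\eta\in(0,1)$, and let $\tilde\delta_t(y)$ equal $\delta_t(y)$ when $|y|\le(2-\eta)t$ and $y$ otherwise. With $T_i$ given by (3) and (5), our estimators are
$$\hat\theta^{\mathcal C}_i=\tilde\delta_{T_i}(y_i).\tag{6}$$
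In particular, $\hat\theta^{\mathcal S}$ is penalized least squares with penalty (5).

## 3 Theoretical Properties

Define the minimax risk of a class, and the excess risk of an estimator, by
$$R_n^{\mathcal C}(k)=\inf_{\hat\theta\in\mathcal C}\sup_{\theta\in\Theta_k}\mathbb E\|\hat\theta-\theta\|_2^2,\qquad
\Delta_n^{\mathcal C}(\hat\theta,k)=\sup_{\theta\in\Theta_k}\mathbb E\|\hat\theta-\theta\|_2^2-R_n^{\mathcal C}(k).$$
We fix $\beta$ with
$$0<\beta<1\ \text{ if }\mathcal C=\mathcal S,\qquad 0<\beta<1/2\ \text{ if }\mathcal C=\mathcal A.\tag{7}$$
In the second case we choose $\eta$ so that $(1-\eta)^2(1-\beta)>\beta$.

We begin with the lower bound. The estimator in it may depend on $k_0$.

**Theorem 1** *Assume (7). Uniformly in $\log^2n\le k_0\le n^\beta$,*
$$\inf_{\hat\theta\in\mathcal C}\ \max_{k_0/2\le k\le2k_0}\Delta_n^{\mathcal C}(\hat\theta,k)\ \ge\ (1-o(1))K_n(k_0).$$

One procedure attains this bound at all these sparsity levels, and the same bound holds down to $k=1$.

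**Theorem 2** *Assume (7). Uniformly in $1\le k\le n^\beta$, the estimator (6) satisfies*
$$\Delta_n^{\mathcal C}(\hat\theta^{\mathcal C},k)\le(1+o(1))K_n(k).$$

Taking $k_0$ of the order of a large power of $\log n$ in Theorem 1 gives the following.

**Corollary 1** *Assume (7) and fix $\gamma\ge0$. Then*
$$\inf_{\hat\theta\in\mathcal C}\ \max_{\log^\gamma n\le k\le n^\beta}\Delta_n^{\mathcal C}(\hat\theta,k)\ \sim\ \sqrt{\tfrac12\log n\,\log\log n}.$$

The last theorem compares the two classes.

**Theorem 3** *Fix $0<\beta<1$. Uniformly in $1\le k\le n^\beta$,*
$$R_n^{\mathcal S}(k)=R_n^{\mathcal A}(k)+(2+o(1))k .$$

Consequently, on the $l_0$ balls of Wu and Zhou, no model-size penalty has a remainder below $(2-o(1))k$ relative to the unrestricted minimax risk. Penalty (5) has remainder $(2+o(1))k$ there, because $K_n(k)=o(k)$ in their range.

## 4 Discussion

### 4.1 The penalty $2k\log(n/k)$

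The increments of $2k\log(n/k)$ are $2\log(n/j)+O(1)$. The same is true of the penalty $2\sum_{j\le k}\log(n/j)$ of Foster and Stine (1999). Such increments are slightly too large.

**Proposition 1** *Let $\hat\theta$ be penalized least squares over model sizes at most $n/\log n$, with increments $2\log(n/j)+O(1)$ uniformly in $j$. Fix $0<\beta<1$. Uniformly in $\log^2n\le k\le n^\beta$,*
$$\Delta_n^{\mathcal S}(\hat\theta,k)\ge(1-o(1))\,k\log\log\log n .$$

### 4.2 Interpretation and scope

The following heuristic explains (2). Under the hardest prior, only a fraction $1/K_n(k)$ of the nonzero coordinates cross the threshold. Their number carries almost all the information about $k$, so $k$ can be estimated with relative variance $K_n(k)/k$. A small relative error $e$ in $k$ adds $ke^2$ to the risk. The product is $K_n(k)$.

Our upper bounds concern $l_0$ balls only. For unrestricted estimators, we do not determine the cost of adaptation when $k\ge n^{1/2-o(1)}$. In that range our bound on the effect of replacing $\delta_t$ by $\tilde\delta_t$ is too large.

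### 4.3 Connections with earlier work

Three-point priors with atoms just below the threshold come from Donoho, Johnstone, Hoch and Stern (1992) and Johnstone (1994).

The proof of Theorem 1 passes from a compound problem to an empirical Bayes problem, an idea that goes back to Robbins. Polyanskiy and Wu (2021) prove regret lower bounds in that setting for nonparametric classes of priors. Their benchmark knows the distribution of the means, whereas ours knows only $k$.

Lemma 4 compares an exchangeable prior with a product prior up to $O(1)$. Greenshtein and Ritov (2009) give comparisons of this kind for bounded means. Here the means diverge.

Leave-one-out thresholds are a standard device in FDR theory. The connection with the counts of Braess and Sauer arises when $k=O(K_n(k))$, where the number of exceedances has a Poisson limit.

## 5 Proofs

Constants $c,C>0$ may depend on $\beta$ and $\eta$ and may change from line to line. We omit the class from the notation when a statement holds for both. Uniformity is proved by arguing along arbitrary sequences of parameters.

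### 5.1 Technical lemmas

Put $\ell(y)=e^{-\mu^2/2}\cosh\mu y$ and $p_v=\ell/(v+\ell)$. Then $p_v$ is the posterior probability of a nonzero mean under $\Pi_{\mu,v}$. Write $\mathbb E_\mu$ for expectation under $N(\mu,1)$. For even $f$,
$$v\,\mathbb E_0[p_vf]=\mathbb E_\mu[(1-p_v)f].\tag{8}$$
Let $\bar r(\delta,\mu)$ be the average of $r(\delta,\mu)$ and $r(\delta,-\mu)$, and define
$$B_\mu(v)=\inf_\delta\,[\bar r(\delta,\mu)+v\,r(\delta,0)].$$
The infimum is over hard thresholds in $[0,\infty]$ for $\mathcal S$, and over all scalar rules for $\mathcal A$. The function $B_\mu$ is nonnegative, nondecreasing and concave. Lemma 1 gives its curvature.

**Lemma 1** *Let $t\to\infty$ and $\mu=t-a$, where $a>0$ and $t\phi(a)\to2$. The following hold uniformly for $v$ within a factor $3$ of $\phi(a)/(2\phi(t))$.*

*(a) The infimum $B_\mu(v)$ is attained by $\delta_{T,\mu}$, where $T$ is the unique root of $V(T,\mu)=v$ in $[t-1,t+1]$. The function $B_\mu$ is $C^2$, $B_\mu'(v)=r(\delta_{T,\mu},0)$, $vB_\mu'(v)\to2$ and $v^2B_\mu''(v)\to-2$.*

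*(b) $B^{\mathcal S}_\mu(v)-B_\mu^{\mathcal A}(v)\to2$.*

*(c) $\mathbb E_\mu p_v\sim\bar\Phi(a)$ and $\mathbb E_\mu p_v(1-p_v)\sim2/t^2$.*

Lemma 2 describes the curve (4). Along it, write
$$a=a(t)=t-\mu(t),\quad q(t)=G_{\mu(t)}(t),\quad \rho(t)=r(\delta_t,\mu(t)),\quad r_0(t)=r(\delta_t,0).$$

**Lemma 2** *For large $t$, (4) has a unique solution. It is $C^1$ with $\mu'=O(1)$, and as $t\to\infty$,*
$$t\phi(a)\to2,\quad a^2\sim2\log t,\quad q\sim\frac2{ta},\quad v\sim\frac{\phi(a)}{2\phi(t)},\quad M\sim\frac{nq}{v}\sim\frac{2n\phi(t)}a,$$
$$(\log v)'=t+O(a),\quad(\log M)'=-t+O(a),\quad(\log q)'=O(a),$$
$$\rho=\mu^2-O(t/a),\qquad vr_0\to2,\qquad\rho'=-vr_0'\sim2t .$$

Define $H$ by $H(v(t))=\rho(t)+v(t)r_0(t)$. Lemmas 1 and 2 give
$$H(v(t))=B_{\mu(t)}(v(t)),\qquad H'(v(t))=r_0(t)=B'_{\mu(t)}(v(t)),\qquad v^2H''(v)\to-2.\tag{9}$$

Lemma 3 shows that the risk falls well below $\rho$ when the exceedance probability differs from $q$. Let $\psi(w)=\min\{|w-1|,(w-1)^2\}$. Put $\zeta(t)=0$ for $\mathcal S$, and $\zeta(t)=\mathbb Ez^21\{|z|>(1-\eta)t\}$ for $\mathcal A$.

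**Lemma 3** *For large $t$ and all real $\theta$,*
$$r(\tilde\delta_t,\theta)\le\rho(t)-c\,\frac ta\,\psi\Big(\frac{G_\theta(t)}{q(t)}\Big)+\zeta(t),\qquad r(\tilde\delta_t,0)\le r_0(t)+C\zeta(t)e^{-t^2/2}.$$
*If $1\le b\le\log t$ and $|\theta|\le t-b$, then $r(\tilde\delta_t,\theta)\le\theta^2+Ct^2\bar\Phi(b)+\zeta(t)$.*

In Lemmas 4–7, $1\le k\le n^\beta$ with $\beta<1$, and $t$ solves $v(t)=(n-k)/k$. The symbols $\mu,a,q,v$ denote values at this $t$. Put
$$m=M(t)=kq+(n-k)G_0(t),\qquad K=k/m,\qquad s=a/t .$$
Lemma 2 gives $t^2\sim2\log(n/k)\asymp\log n$ and
$$K\sim1/q\sim ta/2\sim K_n(k),\qquad ne^{-t^2/2}\le Ck.\tag{10}$$
Under (7), the choice of $\eta$ gives
$$k\zeta(t)\le n^{-c}.\tag{11}$$

Lemma 4 evaluates the benchmark. Under (7) its error is bounded.

**Lemma 4** $\;kH(v)-C\le R_n(k)\le kH(v)+Ck\zeta(t)$.

The next three lemmas control the thresholds $T_i$. Let $N(u)=\#\{l:|y_l|>u\}$, and let $N_{-i}(u)$ be the same count without coordinate $i$. Define
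$$J=\max\{j\ge0:N(u_{j+1})\ge j\},\qquad J_i=\min\{j\ge0:N_{-i}(u_{j+1})\le j\},\qquad T^*=u_{J+1}.$$

**Lemma 5** *Almost surely $N(u_{J+1})=J$, $N_{-i}(u_{J_i+1})=J_i\le J$, and $T^*\le T_i\le u_{J_i+1}$.*

Put $x(u)=\log(M(u)/m)$, $x_i=x(T_i)$ and $x^*=x(T^*)$. All thresholds lie in $[u_{\bar n},u_1]$, where $u_{\bar n}\to\infty$ and $u_1\le Ct$. Hence $|x_i|,|x^*|\le Ct^2$, and
$$-\log(2m)\le x_i\le x^*\le\log((J+1)/m).\tag{12}$$

Given $\theta\in\Theta_k$, fix a set $U$ of $k$ indices containing its support. Put
$$w_i=\frac{G_{\theta_i}(t)}q,\qquad D=\frac1k\sum_{i\in U}\psi(w_i),\qquad\nu=\mathbb EN(t),\qquad\nu_1=\sum_{|\theta_i|\ge t/2}G_{\theta_i}(t).$$
We have $\nu-m=q\sum_{i\in U}(w_i-1)$ and $\nu-\nu_1\le2n\bar\Phi(t)+2k\bar\Phi(t/2)$. Therefore
$$|\nu-m|\le m(\sqrt D+D),\qquad\nu-\nu_1=o(m).\tag{13}$$

**Lemma 6** *(a) For all real $\vartheta$ and $u\ge u_{\bar n}$,*
$$|G_\vartheta'(u)|\le Ca(G_\vartheta(u)+q),\qquad\Big|\log\frac{G_\vartheta(u)+q}{G_\vartheta(t)+q}\Big|\le Cs|x(u)| .$$

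*(b) $\mathbb P(J\ge j)\le2^{1-j}$ for $j\ge C(1+\nu+m)$. Moreover $\mathbb EJ\le C(1+\nu+m)$ and $\mathbb P(x^*>C\log t)\le2^{1-t^3}$.*

*(c) If $\nu_1\ge mt^{-3}$, then $\mathbb P(\min_ix_i<-C\log t)\le Ce^{-ct}$.*

**Lemma 7** *Suppose that $m\to\infty$ and $D\to0$. Fix $\kappa\in(0,1/4)$, and let $\mathcal E$ be the event that $J$ and all the $J_i$ lie in $W=[(1-\kappa)m,(1+\kappa)m]$. Then:*

*(a) $\mathbb P(J>(1+\kappa)m)\le C_\kappa e^{-c_\kappa m}$ and $\mathbb E[J+m^2;\mathcal E^c]\to0$.*

*(b) $\mathbb E[(J-m)^2;\mathcal E]$ and every $\mathbb E[(J_i-m)^2;\mathcal E]$ are at most $m(1+o(1)+CmD)$.*

*(c) $\sum_{i\in U}\mathbb E[J-J_i;\mathcal E]=o(k)$.*

The last lemma handles bounded $m$. Let $\mathrm{kl}(\lambda,d)=d-\lambda-\lambda\log(d/\lambda)$, with $\mathrm{kl}(0,d)=d$.

**Lemma 8** *If $X$ is Poisson with mean $\lambda\ge0$, then $\mathbb E\,\mathrm{kl}(\lambda,d_X)\le1/2$.*

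### 5.2 Outline of the argument

For Theorem 1 we put a product prior with unknown odds $v$ on $\theta$. The conditional null risk of any estimator yields an estimate of $v$, and Lemma 1 turns its squared error into excess risk.

For Theorem 2 we compare the random thresholds with $t$. A configuration $\theta$ can bias them only if $D>0$. By Lemma 3, its risk then falls by an amount of order $kD/s$, which outweighs the effect of the bias. Only the fluctuation of $N(t)$ remains.

Theorem 3 follows from Lemmas 1, 3 and 4.

### 5.3 Proofs of the main results

#### 5.3.1 Proof of Theorem 1

Let $t_0,v_0,\mu,m$ be the quantities attached to $k_0$, and write $B=B_\mu$. By (10), $m\to\infty$. Fix $A>0$ and put $\xi_0=A/\sqrt m$. For $|\xi|\le\xi_0$, let $v=v_0e^\xi$ and $\epsilon=1/(1+v)$, so that $n\epsilon\sim k_0$. Draw the $\theta_i$ independently from $\Pi_{\mu,v}$.

Take $\hat\theta\in\mathcal C$, and let $\Delta\ge0$ be its maximal excess over $k_0/2\le k\le2k_0$. If $\mathcal C=\mathcal A$, clip its coordinates to $[-\mu,\mu]$. This does not increase the risk on $\{0,\pm\mu\}^n$. In either class the risk on that set is now at most $4n\mu^2$. Let $\mathcal B(\xi)$ be the Bayes risk of the resulting estimator.

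*Upper bound for $\mathcal B(\xi)$.* Let $t'$ solve $v(t')=v$, so that $t'-t_0=o(1/t_0)$. By Lemma 3 and (11),
$$R_n(k)\le k\rho(t')+(n-k)r_0(t')+o(1)\qquad(k\le2k_0).$$
The event $\|\theta\|_0\notin[k_0/2,2k_0]$ has probability at most $2e^{-ck_0}$. It contributes $o(1)$ to the Bayes risk because $k_0\ge\log^2n$. Averaging over $\|\theta\|_0$ gives
$$\mathcal B(\xi)\le n\epsilon H(v)+\Delta+o(1).$$
By (9) and Lemma 1(a), $H$ and $B$ have the same value and slope at $v_0$. Both second derivatives are $(-2+o(1))/v_0^2$ on our interval. Hence
$$\mathcal B(\xi)\le n\epsilon B(v)+\Delta+o(k_0/m).\tag{14}$$

*Lower bound for $\mathcal B(\xi)$.* Given $y_{-i}$, regard $\hat\theta_i$ as a scalar rule $\delta^{(i)}$. Let $\hat v_i=v_0e^{\hat\xi_i}$ be the point with $|\hat\xi_i|\le\xi_0$ at which $B'$ is closest to $r(\delta^{(i)},0)$. It depends on $y_{-i}$ but not on $\xi$. Since $B'$ decreases,
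$$(v-\hat v_i)\,r(\delta^{(i)},0)\ge(v-\hat v_i)B'(\hat v_i).$$
The definition of $B(\hat v_i)$ and Lemma 1(a) now give
$$\bar r(\delta^{(i)},\mu)+v\,r(\delta^{(i)},0)\ge B(\hat v_i)+(v-\hat v_i)B'(\hat v_i)\ge B(v)+(1-o(1))(\hat\xi_i-\xi)^2 .$$
The pair $(\theta_i,y_i)$ is independent of $y_{-i}$. Therefore
$$\mathcal B(\xi)\ge n\epsilon B(v)+(1-o(1))\,\epsilon\sum_i\mathbb E(\hat\xi_i-\xi)^2.\tag{15}$$

*Information about $\xi$.* Each observation has density $\phi(y)(v+\ell(y))/(1+v)$, with score $\epsilon-p_v$. By Lemma 1(c), the Fisher information in $y_{-i}$ is at most
$$n\,\mathbb Ep_v^2=n\epsilon\,\mathbb E_\mu p_v\sim m .$$
Give $\xi$ the density $\xi_0^{-1}\cos^2(\pi\xi/(2\xi_0))$, whose Fisher information is $\pi^2/\xi_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the average squared error of any estimator from below by the reciprocal of the sum of the average model information and the prior information. Averaging (14) and (15) over $\xi$ therefore gives
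$$\Delta\ge\Big(\frac1{1+\pi^2/A^2}-o(1)\Big)\frac{k_0}m .$$
Since $A$ is arbitrary, (10) completes the proof. ∎

#### 5.3.2 Proof of Theorem 2

Put $\mathcal R(u)=k\rho(u)+(n-k)r_0(u)$. By Lemma 4, $\mathcal R(t)=kH(v)\le R_n(k)+C$. It suffices to show that
$$\mathcal X:=\mathbb E\|\hat\theta^{\mathcal C}-\theta\|_2^2-\mathcal R(t)\le(1+o(1))K$$
along every sequence of $k$ and $\theta\in\Theta_k$.

**A decomposition.** By Lemma 2, on $[u_{\bar n},u_1]$,
$$\frac{d\rho}{dx}=-2+o(1),\qquad\frac{d\mathcal R}{dx}=(2+o(1))\,k\Big(\frac{v(t)}{v(u)}-1\Big).$$
If $|x|=O(\log t)$, then $\log(v(t)/v(u))=(1+O(s))x$. If $x\ge0$, then $v(t)/v(u)\le Ce^x$, because $M(u)v(u)\sim2n/(u\,a(u))$. Integration gives
$$\begin{aligned}\mathcal R(u)-\mathcal R(t)&=(2+o(1))K\,\mathrm{kl}(m,M(u))&&\text{if }|x(u)|=O(\log t),\\ \mathcal R(u)-\mathcal R(t)&\le Ck\big(e^{x(u)}+|x(u)|\big)&&\text{in general.}\end{aligned}\tag{16}$$

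Since $T_i$ is independent of $y_i$, the risk equals $\sum_i\mathbb E\,r(\tilde\delta_{T_i},\theta_i)$. We apply Lemma 3 to each term.

The terms containing $\zeta$ have total expectation $o(1)$. Indeed, if $x^*\le C\log t$, then every $T_i^2\ge t^2-C\log t$, and their sum is at most $t^Ck\zeta(t)$. This tends to zero by (11). The complementary event contributes at most $Cn2^{-t^3}$ by Lemma 6(b).

Use $r_0(T_i)\le r_0(T^*)$ for $i\notin U$, and $\rho(T_i)\le\rho(T^*)+3(x^*-x_i)$ for $i\in U$. We obtain
$$\mathcal X\le\mathbb E[\mathcal R(T^*)-\mathcal R(t)]+3\sum_{i\in U}\mathbb E(x^*-x_i)-\sum_{i\in U}\mathbb E\Gamma_i+o(1),\tag{17}$$
where
$$\Gamma_i=c\,\frac{T_i}{a(T_i)}\psi(\tilde w_i)\ge0,\qquad\tilde w_i=\frac{G_{\theta_i}(T_i)}{q(T_i)} .$$

If $|x_i|=O(\log t)$, Lemmas 2 and 6(a) give $|\tilde w_i-w_i|\le Cs|x_i|(1+w_i)$. For $w_i\ge3$ this implies $\psi(\tilde w_i)\ge\psi(w_i)/2$. For $w_i<3$ we use that $\psi(w)\asymp(w-1)^2$ on bounded sets. In both cases
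$$\Gamma_i\ge c\,\psi(w_i)/s-Csx_i^2\qquad\text{if }|x_i|=O(\log t).\tag{18}$$

After passing to a subsequence, one of the following three cases holds.

**Case 1: $m\to m_0<\infty$.** Here $k=O(K)$. By (12) and Lemma 6(b), $\max_i|x_i|=O(\log t)$ with probability tending to one. Also $\mathbb EJ\le C(1+mD)$ by (13). Thus (12) and (16)–(18) give
$$\mathcal X/K\le C(1+mD)-c\,mD/s .$$
The right side is negative unless $mD=O(s)$, so we may assume $mD\to0$.

Then $\nu\to m_0$ and $\max_lG_{\theta_l}(t)\le2q+mD\to0$. Hence $N(t)$ converges in law to a Poisson variable $X$ with mean $m_0$. For each fixed $j$, Lemma 6(a) and the relation $nG_0(u)=o(M(u))$ give
$$\mathbb E|N(u_{j+1})-N(t)|\le(\nu+m)\big(e^{O(s\log t)}-1\big)+o(1)\to0 .$$
By Lemma 6(b), $J$ has uniformly exponential tails. Lemma 5 therefore implies $\mathbb P(J_i=J=N(t))\to1$, uniformly in $i$.

By uniform integrability, the second term of (17) is $o(k)=o(K)$. The first term is $K(2\,\mathbb E\,\mathrm{kl}(m_0,d_X)+o(1))$. Lemma 8 gives $\mathcal X\le(1+o(1))K$.

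**Case 2: $m\to\infty$ and $D\to0$.** By (12) and (16), the random variables in the first two terms of (17) sum to at most $CK(J+m^2)$. By Lemma 7(a), their expectation on $\mathcal E^c$ is $o(K)$.

On $\mathcal E$ we have
$$2\,\mathrm{kl}(m,d_J)\le(1+C\kappa)\frac{(d_J-m)^2}m,\qquad x^*-x_i\le C\frac{J-J_i}m,$$
and $x_i^2\le C\{(J-m)^2+(J_i-m)^2+1\}/m^2$. Lemma 7 and (16)–(18) now give
$$\mathcal X/K\le1+C\kappa+o(1)+CmD-c\,mD/s\le1+C\kappa+o(1).$$
Since $\kappa$ is arbitrary, this proves the claim.

**Case 3: $m\to\infty$ and $D$ is bounded away from zero.** We show that $\mathcal X<0$ eventually.

Suppose first that $\nu_1\ge mt^{-3}$. By Lemma 6 and (13), $\mathbb Ee^{x^*}\le C(1+D)$. Moreover $|x^*|$ and all the $|x_i|$ are $O(\log t)$ outside an event of probability $Ce^{-ct}$. Thus (16)–(18) give
$$\mathcal X\le Ck(D+\log t)-ckD/s<0 .$$

Suppose instead that $\nu_1<mt^{-3}$. Then $\nu=o(m)$ and $\mathbb Ee^{x^*}\le C$. We bound the risk directly, in three parts.

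- Since $(n-k)r_0(T^*)\le Ck(1+e^{x^*})$, the coordinates outside $U$ contribute $O(k)$.
- At most $\nu_1/\bar\Phi(a+1)\le Cke^at^{-3}=o(k/t^2)$ coordinates have $|\theta_i|\ge\mu-1$. Each contributes $O(t^2)$.
- For every other $i\in U$, Lemma 6(b) gives $|\theta_i|\le T_i-a$ outside an event of probability $2^{1-t^3}$. By the last part of Lemma 3, its contribution is at most $(\mu-1)^2+O(t/a)\le\rho(t)-t$.

The total risk is at most $k\rho(t)-kt+O(k)$, which is less than $\mathcal R(t)$. ∎

#### 5.3.3 Proof of Theorem 3

Fix any $\eta\in(0,1)$ and let $v=(n-k)/k$. By Lemma 4, $R_n^{\mathcal C}(k)\le kH^{\mathcal C}(v)+o(k)$. We also need the reverse inequality. For $k\to\infty$ it follows from Lemma 4. For bounded $k$ it is (22) in the proof of that lemma.

Let $\mu_{\mathcal S}$ and $\mu_{\mathcal A}$ be the values of $\mu$ attached to $v$ in the two classes. Lemma 3 gives $B^{\mathcal C}_\mu(v)\le H^{\mathcal C}(v)+o(1)$ for every $\mu$. Together with (9), this yields
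$$B^{\mathcal S}_{\mu_{\mathcal A}}(v)-B^{\mathcal A}_{\mu_{\mathcal A}}(v)-o(1)\le H^{\mathcal S}(v)-H^{\mathcal A}(v)\le B^{\mathcal S}_{\mu_{\mathcal S}}(v)-B^{\mathcal A}_{\mu_{\mathcal S}}(v)+o(1).$$
Both outer expressions tend to $2$ by Lemma 1(b). ∎

#### 5.3.4 Proof of Proposition 1

Work in the class $\mathcal S$. Let $\theta$ have $k$ entries equal to $\mu$ and the rest zero. Then $D=0$, and $m\ge\log n$ for large $n$.

Choose $C_0$ so that the increments are at least $\tau_j^2=2\log(n/j)-C_0$. By Lemma 2, $M(\tau_j)=o(j)$, so $\tau_j\ge u_{j+1}$ for $j\le\bar n$. If the selected size is $\hat k\ge1$, every selected $|y_i|$ is at least $\tau_{\hat k}$, since otherwise deleting it would improve the criterion. Hence $\hat k\le J$.

By Lemma 7(a), with probability $1-o(t^{-2})$ no observation with $|y_i|<\tau$ is selected, where
$$\tau^2=2\log\frac n{2m}-C_0=t^2+2\log a+O(1).$$
Since $\tau-t\sim(\log a)/t$ and $t\phi(a)\to2$, the risk is at least
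$$k\mu^2\big[\Phi(\tau-\mu)-o(t^{-2})\big]=k\big[\mu^2\Phi(a)+(2+o(1))\log a\big].$$
On the other hand, $R_n^{\mathcal S}(k)\le k[\rho(t)+vr_0(t)]\le k[\mu^2\Phi(a)+O(1)]$. Finally, $2\log a\sim\log\log\log n$. ∎

### 5.4 Proofs of the lemmas

#### 5.4.1 Proof of Lemma 1

Changing $t$ by $O(1/t)$ with $\mu$ fixed preserves the hypotheses and multiplies $\bar\Phi(a)$ by $1+o(1)$. In computing limits we may therefore take $v=\phi(a)/(2\phi(t))$.

Substitute $y=t+u/\mu$. On $y\ge t/2$, the function $p_v$ equals $\sigma(u)=1/(1+e^{-u})$ up to $O(e^{-ct^2})$, and $\tanh\mu y$ equals $1$ up to the same error. The region $y<t/2$ has probability $O(e^{-ct^2})$. Also
$$\phi(y-\mu)\,dy=\frac{\phi(a)}\mu\,e^{-au/\mu-u^2/(2\mu^2)}du .$$
For a fixed polynomial $P$, dominated convergence gives
$$\mathbb E_\mu P(p_v)=P(0)\Phi(a)+P(1)\bar\Phi(a)+\frac2{t^2}\Big(\int[P(\sigma(u))-P(1\{u>0\})]\,du+o(1)\Big).\tag{19}$$
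For $P(p)=p$, $p(1-p)$ and $p(1-p)^2$, the integral equals $0$, $1$ and $1/2$ respectively. This proves (c).

*The class $\mathcal A$.* The minimizer is the posterior mean $\mu p_v\tanh\mu y$, which is the rule stated. Its null risk is $B_\mu'(v)$. By (8) and (19),
$$\begin{aligned}B_\mu(v)&=\mu^2\big(1-\mathbb E_\mu[p_v\tanh\mu y]\big)=\mu^2\Phi(a)+o(1),\\ vB'_\mu(v)&=\mu^2\,\mathbb E_\mu[p_v(1-p_v)\tanh^2\mu y]\to2,\\ -v^2B_\mu''(v)&=2\mu^2\,\mathbb E_\mu[p_v(1-p_v)^2\tanh^2\mu y]\to2.\end{aligned}$$

*The class $\mathcal S$.* The derivative of the objective with respect to the threshold $T$ is $2T^2\phi(T)(V(T,\mu)-v)$. For $T\le t-1$ we have $V\le2\mu^2\ell(T)<v$. On $[t-1,3t/2]$ we have $\partial_T\log V=\mu+O(1/t)$. Also $V(t,\mu)=v(1+O(a/t))$.

The minimum over $[0,3t/2]$ is therefore at the unique root $T=t+O(a/t^2)$. At this root,
$$v\,r(\delta_{T,\mu},0)\sim2vt\phi(t)\to2,\qquad r(\delta_{T,\mu},\mu)=\mu^2\Phi(a)+o(1).$$
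So the minimum is $\mu^2\Phi(a)+2+o(1)$. Thresholds above $3t/2$ give at least $\mu^2-o(1)$, which is larger because $\mu^2\bar\Phi(a)\to\infty$. This proves (b).

The envelope theorem gives the formula for $B_\mu'$. Differentiating it gives $v^2B_\mu''=-2vT^2\phi(T)/\partial_T\log V\to-2$. ∎

#### 5.4.2 Proof of Lemma 2

Let $\mu=t-a$ and $\theta=t-b$ with $1\le a,b\le\log t$, and write $\delta=\delta_{t,\mu}$. Then
$$r(\delta,\theta)=\theta^2-\int\delta(y)(2\theta-\delta(y))\,\phi(y-\theta)\,dy .$$
The region $|y-t|>t/2$ contributes $O(e^{-ct^2})$ to this integral and to the derivatives below. On $|y-t|\le t/2$, both rules satisfy
$$\delta(y)=t1\{y>t\}+O(g(y)),\qquad g(y)=te^{-\mu|y-t|}+(\log t+y-t)1\{y>t\}.$$
Thus $\delta(2\theta-\delta)=t^21\{y>t\}+O(tg)$. Its first $\theta$-derivative is $2\delta$ and its second is zero.

The inequality $\phi(b+u)\le\phi(b)e^{b|u|}$ and the usual Gaussian tail bounds give
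$$\int g(y)(1+|y-\theta|)^2\phi(y-\theta)\,dy=O(\phi(b)\log^2t).$$
Differentiating under the integral, we find that, uniformly in $a$ and $b$,
$$\begin{aligned}r&=\theta^2-(1+o(1))t^2\bar\Phi(b),\\ \partial_\theta r&=2\theta-(1+o(1))t^2\phi(b),\\ \partial_\theta^2r&=2-(1+o(1))t^2b\phi(b).\end{aligned}\tag{20}$$
The same estimates give $\mathbb E_\theta\delta^2\le Ct^2\bar\Phi(b)$.

Next we differentiate the rule. For $\mathcal A$, with $v=V(t,\mu)$,
$$\partial_t\log|\delta|=-\mu(1-p_v),\qquad\partial_\mu\log|\delta|=(1-p_v)(|y|-t)+O(1/t).\tag{21}$$
On $|y-t|\le t/2$ this gives $\partial_t\delta=O(t^2e^{-\mu|y-t|})$ and $\partial_\mu\delta=O(e^{-\mu|y-t|/2}+1\{y>t\})$. If a dot denotes either derivative of the rule, with $\theta$ held fixed, then
$$\partial_\theta\dot r=2\int\dot\delta\,[(\delta-\theta)(y-\theta)-1]\,\phi(y-\theta)\,dy .$$
At $\theta=\mu$ this is $O(t^2a\phi(a))$ for the $t$-derivative and $O(t\phi(a))$ for the $\mu$-derivative. The same bounds hold for $\mathcal S$. There the rule does not depend on $\mu$, and
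$$\partial_tr=(2\theta t-t^2)\phi(t-\theta)-(2\theta t+t^2)\phi(t+\theta).$$

Let $F(t,\mu)$ be the left side of the equation in (4). On the strip $1\le t\phi(a)\le3$ we have shown that
$$F=t(2-t\phi(a)+o(1)),\qquad\partial_\mu F\le-cta,\qquad\partial_tF=O(ta).$$
So $F$ has a unique zero in the strip, and $t\phi(a)\to2$ there. The implicit function theorem gives $\mu\in C^1$ and $\mu'=O(1)$.

The assertions about $a,q,v,M$ now follow from their definitions and Mills' ratio. For $M$, note that $vG_0(t)=O(qa/t)$ and that both $vG_0(t)$ and $q$ have logarithmic derivative $O(a)$. The estimate for $\rho$ follows from (20), and $vr_0\to2$ follows from Lemma 1(a).

By Lemma 1(a), the function $u\mapsto r(\delta_u,\mu(t))+v(t)r_0(u)$ is minimized at $u=t$. Together with (4), this gives $\rho'=-vr_0'$.

For $\mathcal S$, $-vr_0'=2vt^2\phi(t)\sim2t$. For $\mathcal A$, (8), (21) and the substitution used for (19) give
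$$-vr_0'=2\mu^3\,\mathbb E_\mu[p_v(1-p_v)^2]+o(t)\sim2t .\qquad∎$$

#### 5.4.3 Proof of Lemma 3

By symmetry take $\theta=t-b\ge0$, and put $w=G_\theta(t)/q$.

For $b\ge1$, replacing $\delta_t$ by $\tilde\delta_t$ adds at most $\zeta(t)$ to the risk. At $\theta=0$, in the class $\mathcal A$, it adds at most
$$\mathbb Ez^21\{|z|>(2-\eta)t\}\le C\zeta(t)e^{-t^2/2}.$$
Since $\mathbb E_\theta\delta_t\ge0$, we have $r(\delta_t,\theta)\le\theta^2+\mathbb E_\theta\delta_t^2$. The last term increases with $\theta$. The bound stated after (20) therefore proves the last assertion.

It remains to prove the first assertion. In the first three ranges below, $r=r(\delta_t,\theta)$.

*Range $|b-a|\le1/a$.* By (20), $\partial_\theta^2r\le-cta$. By (4), $\rho-r\ge cta(b-a)^2$. This suffices because $|w-1|\le Ca|b-a|$.

*Range $b\ge a+1/a$.* Here $\psi(w)\le1$. By (20), $\partial_\theta r>0$ for $a+1/a\le b\le\log t$, so the first range gives $\rho-r\ge ct/a$. For $b\ge\log t$ we have $r\le(t-\log t)^2+1\le\rho-t$.

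*Range $1\le b\le a-1/a$.* By (20), $\partial_\theta r\le-ct^2\phi(b)$ whenever $1\le b\le a-1/(2a)$. Integration gives
$$\rho-r\ge ct^2\big[\bar\Phi(b)-\bar\Phi(a-1/(2a))\big]\ge ct^2\bar\Phi(b)\ge c(t/a)w .$$

*Range $b\le1$.* Split the values of $y$ at $0$, $t+1$ and $(2-\eta)t$. For both classes this gives
$$r(\tilde\delta_t,\theta)\le\theta^2\Phi(t+1-\theta)+(\theta-\mu+1)^2\Phi((2-\eta)t-\theta)+2 .$$
The right side is at most $(\Phi(2)+o(1))t^2$ for $\theta\le t+\sqrt t$. It is at most $((1-\eta)^2+o(1))t^2$ for larger $\theta$. This suffices because $\rho\sim t^2$ and $(t/a)\psi(w)\le t/(aq)\le t^2$. ∎

#### 5.4.4 Proof of Lemma 4

For the upper bound, apply $\tilde\delta_t$ to every coordinate and use Lemma 3 and (10).

For the lower bound, use the uniform prior on vectors with exactly $k$ nonzero entries, each equal to $\pm\mu$. Let $\mathbb P^{(j)}$ be the law of $n-1$ observations containing $j$ such entries at random positions. Put $\Lambda=d\mathbb P^{(k)}/d\mathbb P^{(k-1)}$. Conditioning on $y_{-i}$ in the $i$th term of the risk gives
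$$R_n(k)\ge k\,\mathbb E^{(k-1)}B_\mu(v\Lambda).$$
By Lemma 1(a), and since $B_\mu$ is nonnegative and nondecreasing,
$$\begin{aligned}B_\mu(v\Lambda)\ge{}&H(v)+vB_\mu'(v)(\Lambda-1)-C(\Lambda-1)^21\{\tfrac12\le\Lambda\le2\}\\&-C\Lambda1\{\Lambda>2\}-Ct^21\{\Lambda<\tfrac12\}.\end{aligned}$$
The linear term has mean zero. We show that each of the last three terms has mean $O(1/k)$.

Let $e_j$ be the $j$th elementary symmetric polynomial in the $n-1$ values $\ell(y_l)$. Then $v\Lambda=e_k/e_{k-1}$. Put $Q(\omega)=\sum_lp_\omega(y_l)$, which decreases in $\omega$.

Consider a sum of independent Bernoulli variables with parameters $p_\omega(y_l)$. Its mass at $j$ is proportional to $e_j\omega^{-j}$, a log-concave sequence. At $\omega=v\Lambda$, both $k-1$ and $k$ are therefore modes. Darroch (1964) proved that every mode of such a sum lies within $1$ of its mean. Hence
$$k-1\le Q(v\Lambda)\le k .$$

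By (8), $k\mathbb E_\mu p_v+(n-k)\mathbb E_0p_v=k$. So $\mathbb EQ(v)\in[k-1,k]$ under both $\mathbb P^{(k-1)}$ and $\mathbb P^{(k)}$. For $\omega\in[v/2,2v]$ we have $\mathbb EQ(\omega)\le2k$. By (8) and Lemma 1(c), in the same range,
$$-\omega\,\partial_\omega\mathbb EQ(\omega)\ge(n-k-1)\,\mathbb E_0[p_\omega(1-p_\omega)]\ge k/3 .$$
Apply Bernstein's inequality to $Q(ve^{x})$ and $Q(ve^{-x})$. Under both laws,
$$\mathbb P(|\log\Lambda|>x)\le Ce^{-ckx^2}\qquad(0\le x\le\log2).$$
This bounds the mean of the quadratic term by $C/k$. It also gives
$$\mathbb E^{(k-1)}[\Lambda;\Lambda>2]=\mathbb P^{(k)}(\Lambda>2)\le C/k .$$

Finally, $\Lambda<1/2$ implies $Q(v/2)\le k$. By (8) and Lemma 1(c), the null coordinates contribute to $Q(v/2)$ a sum with mean $(2+o(1))k$ and variance $O(k/t^2)$. Chebyshev's inequality gives $\mathbb P^{(k-1)}(\Lambda<1/2)\le C/(kt^2)$. This proves the lemma.

For Theorem 3 we also need
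$$R_n(k)\ge kH(v)-o(1)\qquad\text{when $k$ is bounded.}\tag{22}$$
Fix $|x|\le\log2$. By Lemma 1(c), the nonzero coordinates contribute $o_P(1)$ to $Q(ve^x)$. The null coordinates contribute mean $ke^{-x}+o(1)$ and variance $o(1)$. Thus $Q(ve^x)=ke^{-x}+o_P(1)$.

Since $Q(v\Lambda)\le k$, we get $\mathbb P^{(k-1)}(\Lambda<e^x)\to0$ for each such $x<0$. Because $\Lambda\ge0$ has mean one, it follows that $\mathbb E^{(k-1)}|\Lambda-1|\to0$. Hence the first two error terms have mean $o(1)$.

For the third, recall that a sum of independent nonnegative variables $Y_l$ falls $h$ below its mean with probability at most $\exp\{-h^2/(2\sum\mathbb EY_l^2)\}$. For the null terms of $Q(v/2)$, the second moments sum to $O(k/t^2)$. So $\mathbb P^{(k-1)}(\Lambda<1/2)\le e^{-ckt^2}$, which proves (22). ∎

#### 5.4.5 Proof of Lemma 5

The counts $N(u_{j+1})$ and $N_{-i}(u_{j+1})$ are nondecreasing in $j$. The two equalities follow from the maximality of $J$ and the minimality of $J_i$. The second equality implies $J_i\le J$.

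Let $j_1$ and $j_0$ attain the first and second minima in (3). Inserting each into the other minimum gives $u_{j_1+1}\le T_i\le u_{j_0+1}$.

Comparing $j_1$ with $j_1-1$ shows that $N_{-i}(u_{j_1+1})\ge j_1$, so $j_1\le J$. Comparing $j_0$ with $j_0+1$ shows that $N_{-i}(u_{j_0+1})\le j_0$, so $j_0\ge J_i$. Both count inequalities are trivial at the endpoints $j_1=0$ and $j_0=n-1$. ∎

#### 5.4.6 Proof of Lemma 6

(a) For every real $b$,
$$\phi(b)\le(a+1)(\bar\Phi(b)+\bar\Phi(a)).$$
For $b\le a$ this holds because the normal hazard rate is increasing. For $b>a$ it follows from $\phi(b)\le\phi(a)$. This proves the first inequality. The second follows by integration, since $|x(u)|\ge ct|u-t|$.

(b) Put $\lambda_j=\mathbb EN(u_{j+1})$. Apply (a) to the coordinates in $U$, and $nG_0(u)=o(M(u))$ to the others. For $j\ge m$ this gives
$$\lambda_j\le\nu+(\nu+m)\Big[\Big(\frac{j+1}m\Big)^{Cs}-1\Big]+o(j+1).\tag{23}$$
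Let $j_*=1+\nu+m$. Since $m\ge kq$ and $\nu\le k+m$, we have $j_*/m\le Ct^2$. Hence $(j_*/m)^{Cs}\to1$.

For $j\ge Cj_*$, (23) now gives $\lambda_j\le j/10$. Thus
$$\mathbb P(N(u_{j+1})\ge j)\le(e\lambda_j/j)^j\le2^{-j}.$$
Summing over $j$ proves the bounds on $J$. For the bound on $x^*$, take $j=\lceil t^3j_*\rceil$ and use (12).

(c) Let $t\le u\le u_1$ and $|\vartheta|\ge t/2$. Then $-(\log G_\vartheta)'(u)\le u-t/2+2$, whereas $-(\log M)'(u)=u+O(a)$. Since $u_1\le Ct$, the ratio of these two derivatives is at most some constant $\alpha<1$. Integration gives
$$\lambda_j\ge\nu_1(d_j/m)^\alpha\qquad\text{whenever }d_j\le m.\tag{24}$$
Take $A=4/(1-\alpha)$. If $x_i<-A\log t$, then $j=J_i$ satisfies $d_j<mt^{-A}$ and $N(u_{j+1})\le j+1$. For any $j$ with $d_j<mt^{-A}$, (24) gives $\lambda_j\ge td_j$. By the Chernoff bound, the probability in question is at most $\sum_{j\ge0}e^{-ct(j+1)}$. ∎

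#### 5.4.7 Proof of Lemma 7

By (13), $\nu\sim\nu_1\sim m$.

(a) For $j>(1+\kappa)m$, (23) gives $\lambda_j\le m+o(j)$. The Chernoff bound then gives $\mathbb P(J\ge j)\le C_\kappa e^{-c_\kappa j}$.

For $j<(1-\kappa)m$, (24) gives both $\lambda_j\ge(1+c_\kappa)(j+1)$ and $\lambda_j\ge cm^{1-\alpha}$. Since $J_i=j$ implies $N(u_{j+1})\le j+1$,
$$\mathbb P\big(\min_iJ_i<(1-\kappa)m\big)\le m\exp(-c_\kappa m^{1-\alpha}).$$
These two bounds prove (a).

(b) The thresholds $u_{j+1}$ with $j\in W$ span an interval around $t$ of length $O(1/t)$. Consecutive thresholds differ by $O(1/(mt))$. Let $f_l$ be the maximum of the density of $|y_l|$ on this interval. By Lemma 6(a), $f_l\le Caq(1+w_l)$ for $l\in U$. For other $l$, $f_l\le C\phi(t)$. Therefore
$$\sum_lf_l\le Cam.\tag{25}$$
In particular, $|\lambda_j-\nu|\le Cs(|j-m|+1)$ for $j\in W$.

Put
$$Z=\max_{j\in W}|N(u_{j+1})-N(t)-\lambda_j+\nu| .$$
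After symmetrization, and conditionally on $y$, this process is a pair of simple random walks, one on each side of $t$. Each $|y_l|$ in the interval supplies one step. Doob's inequality and (25) give $\mathbb EZ^2\le Csm$.

Let $j'$ be $J$ or any $J_i$. By Lemma 5, $|j'-N(u_{j'+1})|\le1$. On $\mathcal E$ it follows that
$$|j'-m|\le(1+Cs)\big(|N(t)-m|+Z+2\big).$$
Now $\mathbb E(N(t)-m)^2\le\nu+(\nu-m)^2\le m(1+o(1)+4mD)$. Minkowski's inequality proves (b).

(c) Suppose that $\mathcal E$ holds, $J_i=j$ and $J=j+h$ with $h\ge1$. By Lemma 5, the set
$$I=\{l:|y_l|>u_{j+h+1}\}\setminus\{l\ne i:|y_l|>u_{j+1}\}$$
has exactly $h$ elements. Deleting them does not change $N_{-i}(u_{j'+1})$ for $j'\le j$. So $j$ equals the statistic $J_i$ computed from the coordinates outside $I\cup\{i\}$.

Fix a candidate set $I$ and condition on the coordinates outside $I\cup\{i\}$. This determines $j$. Each $l\in I\setminus\{i\}$ must then fall in $(u_{j+h+1},u_{j+1}]$ in absolute value, which has probability at most $Cf_lh/(mt)$. If $i\in I$, then $|y_i|>u_{j+h+1}$, which has probability at most $g_i=Cq(1+w_i)$. These events are independent.

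Summing over $I$ and using (25),
$$\mathbb P(J-J_i=h,\ \mathcal E)\le\frac{(Csh)^h}{h!}+g_i\frac{(Csh)^{h-1}}{(h-1)!}.$$
Since $h^h/h!\le e^h$, this gives $\mathbb E[J-J_i;\mathcal E]\le C(s+g_i)$. The sum over $i\in U$ is $O(ks+m)=o(k)$. ∎

#### 5.4.8 Proof of Lemma 8

Let $Y$ be binomial with parameters $L$ and $p$, and put $\hat p=d_Y/(d_Y+d_{L-Y})$. Braess and Sauer (2004) proved that
$$\lim_{L\to\infty}\ \sup_{0\le p\le1}L\,\mathbb E\Big[p\log\frac p{\hat p}+(1-p)\log\frac{1-p}{1-\hat p}\Big]=\frac12 .$$
Take $p=\lambda/L$. The bracket is nonnegative. On $\{Y=j\}$, $L$ times the bracket tends to $\mathrm{kl}(\lambda,d_j)$, and $\mathbb P(Y=j)\to\mathbb P(X=j)$. Fatou's lemma gives the claim. ∎
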